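# The Success Probability of Learning a Single Neuron from Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how likely randomly initialized gradient descent (GD) on the sphere is to learn a single neuron with Gaussian inputs when the activation $\sigma$ has no linear part. For the population risk the probability is $1/2$, and Wu (2022) used the Hermite sum $\sigma=h_2+h_3$ to show that the other runs can end at bad local minima. We determine the probability for the empirical risk. For $h_2+h_3$ and $n\ge d^{1+c}$ samples in dimension $d$, it equals $\Phi(3d^{3/2}/n)+o(1)$, so it *falls* from $1$ to $1/2$ as data are added. For smooth activations with an even information exponent $k$, we prove a limit law at the critical sample size $d^{k-1/2}$. One explicit constant decides whether a finite sample helps or hurts. If it is negative, GD fails with probability tending to one throughout $d^{1+c}\le n\ll d^{k-1/2}$. We also find the asymptotic learning time, and for odd $k$ the probability of learning on that time scale.

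## 1 Introduction

A single neuron is the smallest network whose training can end at a bad local minimum. Let $w^*\in\mathbb S^{d-1}$ be unknown, let $x_1,\dots,x_n$ be independent samples from $\mathcal N(0,I_d)$, and put $\ell(u,z)=\frac12(\sigma(u)-\sigma(z))^2$. The population and empirical risks are
$$
\mathcal R(w)=\mathbb E\,\ell(x^Tw,x^Tw^*),\qquad \hat{\mathcal R}_n(w)=\frac1n\sum_{i=1}^n\ell(x_i^Tw,x_i^Tw^*).
$$
Throughout, GD means the Riemannian gradient flow
$$
\dot w_t=-(I-w_tw_t^T)\nabla\hat{\mathcal R}_n(w_t). \tag{1}
$$
Its *success probability* is $P_{n,d}=\mathbb P\{w_t\to w^*\}$, where $w_0$ is uniform on the sphere and independent of the data.

Wu (2022, Section 4.2) analyzed the population version of (1). For every nonconstant $\sigma$, the hemisphere around $w^*$ is attracted to $w^*$, which gives success probability at least $1/2$. A dominating linear part raises the probability to nearly $1$, and the example $h_2+h_3$ shows that $1/2$ cannot be improved in general. The finite-sample result for random initialization in that paper covers only the case of a dominating linear part.

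What becomes of the probability $1/2$ when the sample is finite? One might expect sampling noise to leave a fair coin fair. In fact it biases the coin, in a direction determined by $\sigma$.

Let $k\ge2$ be the degree of the first nonconstant Hermite term of $\sigma$. Our **main contributions** are the following.

- We locate the boundary of the basin of attraction of $w^*$ and compute the learning time (Theorem 2). Both are governed by a scalar equation involving
$$\kappa=\mathbb E[z\sigma(z)^2]\;\mathbb E[\sigma'(z)\sigma''(z)],\qquad z\sim\mathcal N(0,1).$$
- For even $k$, we obtain the limit of $P_{n,d}$ as a function of $n/d^{k-1/2}$ (Theorem 3). If $\kappa>0$, more data make success less likely. If $\kappa<0$, the limit rises from $0$ to $1/2$.
- We show that $n\gg d^{k-1/2}$ always restores the population guarantee of $1/2$, and that this exponent is sharp for every even $k$ (Corollary 5).

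### 1.1 Related work

**Following the population flow.** The number $k$ is the information exponent of Ben Arous et al. (2021). They prove that one-pass SGD started in the correct hemisphere succeeds when $n\gg d^{k-1}\log^2d$. For full-batch gradient flow, Bietti et al. (2022), who also learn the link, use uniform convergence to obtain $\tilde O(d^k)$ samples for $k>2$. Ben Arous et al. (2022) compute limiting success probabilities for one-pass SGD in other models, where the effect studied here is absent.

**Reusing data.** Dandi et al. (2024) discovered that reusing a batch implicitly transforms the labels and can create correlation with $w^*$ from $O(d)$ samples. See also Lee et al. (2024) and Arnaboldi et al. (2024). The force in our scalar equation is a continuous-time form of their mechanism, and Dandi et al. anticipated that it would act in gradient flow. Kovačević et al. (2026) show that full-batch training saves a factor $\log d$ over one-pass SGD for a truncated quadratic activation. Wei et al. (2026) reach $d^{\lceil k/2\rceil}$ samples by adding Langevin noise and averaging. These works bound the sample size needed for recovery. To our knowledge, the limit law, the exponent $k-1/2$, and the failure for $\kappa<0$ are new.

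**Techniques.** We handle unbounded activations with leave-one-out trajectories, as Chen et al. (2019) do for phase retrieval. For $k=3$, our scalar equation is the classical Riccati equation for slow passage through a fold (Krupa and Szmolyan, 2001).

## 2 Preliminaries

**Notation.** Let $h_j$ be the orthonormal Hermite polynomials, $\hat\sigma_j=\mathbb E[\sigma(z)h_j(z)]$, and $\Phi$ the standard normal distribution function. We write $z_i=x_i^Tw^*$ and $a_t=w_t^Tw^*$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The symbol $\tilde O$ hides constants and fixed powers of $\log n$. Odd roots of negative numbers are negative.

**Assumption 1.**

- **Activation:** $\sigma\in C^4(\mathbb R)$ is nonconstant, $\hat\sigma_1=0$, and $\sigma,\dots,\sigma^{(4)}$ grow at most polynomially. We set $k=\min\{j\ge1:\hat\sigma_j\ne0\}$ and $\lambda=k\hat\sigma_k^2$.
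- **Sample size:** $n\ge d^{1+c}$ for some fixed $c>0$, and $n/d^{k-1/2}\to\rho\in[0,\infty]$.

Let $f(a)=\sum_j\hat\sigma_j^2a^j$. On the sphere, $\mathcal R(w)=f(1)-f(a)$ with $a=w^Tw^*$ (Wu, 2022). The population flow is therefore
$$
\dot w=V(w):=f'(a)(w^*-aw),\qquad \dot a=F(a):=f'(a)(1-a^2).
$$
Since $\sigma''$ is square integrable under the Gaussian measure, $f\in C^2[-1,1]$, and
$$
f'(a)=\lambda a^{k-1}+O(|a|^k),\qquad f''(a)=(k-1)\lambda a^{k-2}+O(|a|^{k-1}). \tag{2}
$$
Fix $\delta\in(0,1/2)$ and $c_0>0$ such that $F(a)/a^{k-1}\ge c_0$ on $[-\delta,1/2]\setminus\{0\}$.

Gaussian integration by parts and $h_j'=\sqrt j\,h_{j-1}$ give
$$
\kappa=2\Big(\sum_j\sqrt{j+1}\,\hat\sigma_j\hat\sigma_{j+1}\Big)\Big(\sum_jj\sqrt{j+1}\,\hat\sigma_j\hat\sigma_{j+1}\Big). \tag{3}
$$

We use a noise level $\epsilon$, an overlap scale $A$, and a time scale $T$:
$$
\epsilon=\sqrt{d/n},\qquad A=\max\{\epsilon^{2/(2k-3)},d^{-1/2}\},\qquad T=A^{2-k}.
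$$
Two combinations recur:
$$
\gamma:=\epsilon^2A^{3-2k}=\min\{1,d^{k-1/2}/n\},\qquad \theta:=\epsilon T=\sqrt{\gamma A}\le\epsilon^{1/(2k-3)}.
$$
By Assumption 1, $\theta$ is at most a negative power of $n$. Hence $\tilde O(\theta^q)=o(1)$ for every $q>0$.

## 3 A Limit Law

**Intuition.** In a short time $t$, the $i$-th sample shifts its own pre-activation by about $-t(d/n)\,\partial_u\ell$. This shift depends on the label, so it feeds back into the overlap and suggests
$$\dot a_t\approx\lambda a_t^{k-1}+\kappa\,(d/n)\,t.$$
A random start has $|a_0|\approx d^{-1/2}$, and the first term needs time $d^{(k-2)/2}$ to move it appreciably. At that time the two terms are comparable exactly when $n\approx d^{k-1/2}$. Section 4 makes this rigorous.

### 3.1 The basin of attraction

Put $\nu=\kappa\min\{1,1/\rho\}$ and consider
$$
b'(s)=\lambda b(s)^{k-1}+\nu s,\qquad b(0)=b_0, \tag{4}
$$
on its maximal interval $[0,s^*)$. We say that $b$ *escapes upward* (or *downward*) if, as $s\uparrow s^*$, we have $b(s)\to+\infty$ (or $-\infty$) and $s/|b(s)|^{k-1}\to0$.

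**Lemma 1.** There is a constant $\beta_k\in(0,2]$, depending only on $k$, with the following property. Set $\beta=-\infty$ if $k$ is odd and $\nu>0$, and otherwise set
$$\beta=-\beta_k(\nu/\lambda^2)^{1/(2k-3)}.$$
If $b_0>\beta$, then $b$ escapes upward. If $b_0<\beta$, then $b$ escapes downward for even $k$, and $s^*=\infty$ for odd $k$. For $k\ge3$, escape takes finite time. Moreover, $\beta_2=1$ and $\beta_3=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)\approx0.729$, where $\mathrm{Ai}$ is the Airy function.

The proof is in Appendix A. Let $\tau=\inf\{t:a_t\ge1/2\}$.

**Theorem 2.** Under Assumption 1, run (1) from deterministic points with $a_0/A\to b_0\in\mathbb R\setminus\{\beta\}$.

(a) If $b_0>\beta$, then w.h.p. $\tau<\infty$ and
$$\|w_t-w^*\|^2\le e^{-f'(1/2)(t-\tau)}\quad\text{for all }t\ge\tau.$$
In probability, $\tau/T\to s^*$ if $k\ge3$, and $\tau/\log(1/A)\to1/\lambda$ if $k=2$.

(b) If $b_0<\beta$ and $k$ is even, then w.h.p. $\tau=\infty$ and $a_t<0$ for all large $t$.

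(c) If $b_0<\beta$ and $k$ is odd, then $\tau/T\to\infty$ in probability.

### 3.2 Random initialization

**Theorem 3.** Suppose that Assumption 1 holds and that $\kappa$ and $\rho$ are not both zero. Set $p=1$ if $k$ is odd, $\kappa>0$ and $\rho<\infty$. In all other cases set
$$
p=\Phi\left(\beta_k\Big(\frac{\kappa}{\lambda^2\rho}\Big)^{1/(2k-3)}\right),
$$
interpreted as a limit when $\rho\in\{0,\infty\}$.

(a) If $k$ is even, then $P_{n,d}\to p$.

(b) If $k$ is odd, then $\liminf P_{n,d}\ge p$. Moreover, both $\liminf_d\mathbb P\{\tau\le ST\}$ and $\limsup_d\mathbb P\{\tau\le ST\}$ tend to $p$ as $S\to\infty$.

*Proof.* By rotation invariance, take $w^*=e_1$. Realize $w_0$ by normalizing the first $d$ terms of one i.i.d. standard Gaussian sequence $(G_j)$. Almost surely,
$$a_0/A\to b_0:=\min\{1,\rho\}^{1/(2k-3)}G_1.$$
We have $\mathbb P\{b_0=\beta\}=0$ and $\mathbb P\{b_0>\beta\}=p$. Apply Theorem 2 conditionally on $(G_j)$ and use dominated convergence. ∎

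For even $k$, this proof also shows that w.h.p. success coincides with the event $a_0>\beta A$. By Markov's inequality, for a typical training set the basin of $w^*$ differs from that spherical cap by a set of measure $o(1)$.

**Corollary 4.** For $\sigma=h_2+h_3$ and $n\ge d^{1+c}$,
$$P_{n,d}=\Phi(3d^{3/2}/n)+o(1).$$

*Proof.* Here $k=\lambda=2$, and (3) gives $\kappa=12$. Apply Theorem 3 along subsequences on which $n/d^{3/2}$ converges in $[0,\infty]$. ∎

The limit is about $0.999$ at $n=d^{3/2}$, $0.84$ at $n=3d^{3/2}$, and $0.62$ at $n=10d^{3/2}$.

Extra data also slow GD down. If $\kappa>0$ and $\rho=0$, Theorem 2 gives $\tau\sim s^*(n/d)^{(k-2)/(2k-3)}$ for $k\ge3$, and $\tau\sim\lambda^{-1}\log(n/d)$ for $k=2$.

**Optimality.** The next result identifies how many samples the population guarantee requires.

**Corollary 5.** For every activation in Assumption 1, $n\gg d^{k-1/2}$ implies $\liminf P_{n,d}\ge1/2$. For every even $k$, the activation
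$$\sigma=h_k+h_{k+1}-\sqrt{k/(k+2)}\;h_{k+2}$$
has $P_{n,d}\to0$ whenever $d^{1+c}\le n\ll d^{k-1/2}$.

*Proof.* The first claim is the case $\rho=\infty$ of Theorem 3. For the second, $\rho=0$, and (3) gives $\kappa=-2\sqrt{k(k+1)}(\sqrt{k+1}-\sqrt k)^2<0$. ∎

**Relationship with existing positive results.** Take this activation and $n=d^{k-3/4}$. One-pass SGD reaches overlap $1-o(1)$ with probability at least $1/2-o(1)$ (Ben Arous et al., 2021). Full-batch GD on the same loss fails w.h.p., however long it runs. Reusing data can therefore cost a factor $\sqrt d$ in samples, up to logarithms. This comparison concerns convergence to $w^*$: a failed run is negatively correlated with $w^*$, which a modified algorithm could exploit.

## 4 Fine-Grained Analysis of the Empirical Flow

This section proves Theorem 2. We analyze a truncated risk and then show that the trajectory does not reach the truncation.

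### 4.1 A truncated risk

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Put $L=\log n$ and
$$
\ell_L(u,z)=\ell(u,z)\chi(u/L)\chi(z/L),\qquad \tilde{\mathcal R}(w)=\frac1n\sum_i\ell_L(x_i^Tw,z_i).
$$
Note that $\tilde{\mathcal R}\le\hat{\mathcal R}_n$. Define
$$
H=\tilde{\mathcal R}-\mathcal R,\qquad N=\nabla H,\qquad M=(\nabla^2H)w^*,\qquad U(w)=-(I-ww^T)N(w).
$$

**Lemma 6.** W.h.p., the following hold.

1. Uniformly on the unit ball, $|H|$, $\|N\|$, $\|\nabla N\|_{\rm op}$ and $\|\nabla M\|_{\rm op}$ are $\tilde O(\epsilon)$.
2. Both $\langle w^*,N(w_0)\rangle$ and $\langle w_0,N(w_0)\rangle$ are $\tilde O(\epsilon d^{-1/2})$.
3. $\langle M(w_0),N(w_0)\rangle=(\kappa+o(1))\epsilon^2$.
4. For all $i$, we have $|z_i|,|x_i^Tw_0|\le2\sqrt{\log n}$ and $\|x_i\|=\tilde O(\sqrt d)$.

The proof is in Appendix B. We work on this event and take $d$ large. In particular, $U$ has norm and Lipschitz constant $\tilde O(\epsilon)$ on the sphere.

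Until the final proof of this section, $w_t$, $a_t$ and $\tau$ refer to the truncated flow
$$
\dot w_t=V(w_t)+U(w_t),\qquad \dot a_t=F(a_t)+e_t,\qquad e_t:=\langle w^*,U(w_t)\rangle.
$$

### 4.2 Dynamics near the equator

Let $J_t=\int_0^t|f'(a_s)|\,ds$.

**Lemma 7.** Uniformly for $t\le1/\epsilon$,
$$
e_t=(\kappa+o(1))\epsilon^2t+\tilde O(\epsilon)\big(d^{-1/2}+|a_t|+J_t+\epsilon^2t^2\big).
$$

*Proof.* Let $r_t=\sup_{s\le t}\|w_s-w_0\|$. Since $\|V\|\le|f'(a)|$, we have $r_t\le\min\{2,J_t+\tilde O(\epsilon t)\}$. Hence
$$r_t^2+\epsilon tr_t=\tilde O(J_t+\epsilon^2t^2).$$
Integrate the flow, and use the Lipschitz bound on $U$ together with Lemma 6(2). This gives
$$
\|w_t-w_0+tN(w_0)\|\le J_t+\tilde O(\epsilon t)(r_t+d^{-1/2}).
$$
The gradient of $w\mapsto\langle w^*,N(w)\rangle$ is $M$. Taylor's formula along the segment from $w_0$ to $w_t$ therefore gives
$$
\langle w^*,N(w_t)\rangle=\langle w^*,N(w_0)\rangle+\langle M(w_0),w_t-w_0\rangle+\tilde O(\epsilon)r_t^2.
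$$
Finally, $e_t=-\langle w^*,N(w_t)\rangle+a_t\langle w_t,N(w_t)\rangle$. Substitute the preceding displays and apply Lemma 6(1)–(3). ∎

**Lemma 8.** For every $s_1<s^*$, we have $\sup_{s\le s_1}|a_{sT}/A-b(s)|\to0$.

*Proof.* Put $B(s)=a_{sT}/A$, and stop if $|B|$ reaches $1+\max_{[0,s_1]}|b|$. Before stopping, each of $d^{-1/2}$, $|a_t|$, $J_t$ and $\epsilon^2t^2$ is $O(A)$. Since $T/A=A^{1-k}$, equation (2) and Lemma 7 yield
$$
B'(s)=\lambda B(s)^{k-1}+(\kappa+o(1))\gamma s+O(A)+\tilde O(\theta).
$$
As $\kappa\gamma\to\nu$ and $B(0)\to b_0$, Grönwall's inequality gives $B-b\to0$ uniformly. In particular, no stopping occurs. ∎

### 4.3 Leaving the equator

Fix any $\eta\in(0,1/3)$ small enough that
$$
(k-1)(1+\eta)^{k-2}\le(k-\tfrac34)(1-\eta),\qquad 4\eta f''(1)\le(1-2\eta)f'(1-2\eta). \tag{5}
$$
Suppose that $b$ escapes. For all $s_1$ close enough to $s^*$, the value $b(s_1)$ has the sign of the escape, and $K:=|b(s_1)|/2$ satisfies $K\ge1$ and
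$$
(|\kappa|+1)\Big(\frac{s_1}{K^{k-1}}+\frac2{c_0K}\Big)\le\frac{\eta c_0}2. \tag{6}
$$
Fix such an $s_1$ and put $t_1=s_1T$. Lemma 8 gives $|a_{t_1}|\ge KA$.

**Lemma 9.** If $b$ escapes upward, then $|e_t|\le\eta|F(a_t)|$ for all $t\ge t_1$. If $b$ escapes downward, the same bound holds from $t_1$ until $a_t=-\delta$. The level $1/2$, respectively $-\delta$, is reached by time $O(T\log d)$.

*Proof.* Suppose that the bound holds on $[t_1,t)$ and that the overlap has stayed in $[-\delta,1/2]$. On this interval, $|a|$ increases at rate at least $|F(a)|/2\ge c_0|a|^{k-1}/2$. Consequently $J_t=O(|a_t|)$ and
$$
t-t_1\le\frac2{c_0}\int_{KA}^{|a_t|}y^{1-k}\,dy. \tag{7}
$$
The right side is $O(T\log d)$, so Lemma 7 applies. It is also at most $2|a_t|/(c_0(KA)^{k-1})$. Using $\epsilon^2\le A^{2k-3}$, we obtain
$$
\epsilon^2t\le\Big(\frac{s_1}{K^{k-1}}+\frac2{c_0K}\Big)|a_t|^{k-1}.
$$
Since $\epsilon=\theta A^{k-2}$ and $\epsilon t=\tilde O(\theta)$, the remainder in Lemma 7 is $\tilde O(\theta)|a_t|^{k-1}$. By (6),
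$$|e_t|\le(\eta/2+o(1))|F(a_t)|.$$
This strict improvement also holds at $t=t_1$. By continuity, the bound persists until the overlap reaches $1/2$ or $-\delta$.

It remains to treat $a_t\ge1/2$. Both risks attain their minimum value $0$ at $w^*$, so $N(w^*)=0$. Thus
$$
|e_t|\le\|w^*-a_tw_t\|\cdot\tilde O(\epsilon)\|w_t-w^*\|=\tilde O(\epsilon)(1-a_t)\le\eta F(a_t).\qquad∎
$$

In the upward case, $\dot a_t\ge(1-\eta)F(a_t)\ge f'(1/2)(1-a_t)$ after time $\tau$. Therefore
$$
\|w_t-w^*\|^2=2(1-a_t)\le e^{-f'(1/2)(t-\tau)},\qquad t\ge\tau. \tag{8}
$$

### 4.4 Removing the truncation

Define a final time $t_2$ as follows.

- If $b$ escapes upward, let $t_2=\tau+2\log n/f'(1/2)$.
- If $b$ escapes downward, let $t_2$ be the hitting time of $-\delta$.
- In case (c) of Theorem 2, fix any $s_1>0$ and let $t_2=t_1=s_1T$.

In each case $t_2\le t_*:=T\log^2n$.

**Lemma 10.** W.h.p., $|x_i^Tw_t|<L$ for all $i\le n$ and $t\le t_2$.

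The proof is in Appendix C.

*Proof of Theorem 2.* By Lemma 10 and uniqueness of solutions, the truncated flow equals the flow (1) on $[0,t_2]$. Part (c) follows from Lemma 8, because $s_1$ is arbitrary.

For (a), inequality (8) gives $\|w_t-w^*\|\le1/n$ after $t_2$. Then $|x_i^Tw_t|\le|z_i|+\|x_i\|/n<L$, so the two flows agree forever and (8) holds for (1).

If $k\ge3$, then (7) gives $s_1\le\tau/T\le s_1+2/(c_0K^{k-2})$. Letting $s_1\uparrow s^*$ proves $\tau/T\to s^*$. If $k=2$, Lemma 9 gives
$$
\tau=t_1+(1+O(\eta))\int_{a_{t_1}}^{1/2}\frac{dy}{F(y)}=(1+O(\eta))\frac{\log(1/A)}\lambda+O(1),
$$
and $\eta$ can be taken arbitrarily small.

For (b), the truncation is inactive at time $t_2$, so
$$\hat{\mathcal R}_n(w_{t_2})=f(1)-f(-\delta)+o(1).$$
At every point of the equator $\{a=0\}$,
$$\hat{\mathcal R}_n\ge\tilde{\mathcal R}\ge f(1)-f(0)-o(1).$$
Because $k$ is even, $f'<0$ on $[-\delta,0)$, and so $f(-\delta)>f(0)$. The empirical risk does not increase along (1). Hence the flow never returns to the equator. ∎

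## 5 Conclusion

When the activation has no linear part, the population flow chooses its hemisphere by a fair coin. A finite sample moves the dividing line by an explicit amount, which is comparable to the initial overlap at $n\asymp d^{k-1/2}$. For even $k$ and $\kappa\ne0$, this determines the limiting success probability at all sample sizes $n\ge d^{1+c}$.

Two cases remain open. For odd $k$, we do not determine the eventual fate of the runs in Theorem 2(c). For $\kappa=0$, which includes all even and all odd activations, we do not treat $n\ll d^{k-1/2}$.

## References

- L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, L. Stephan (2024). Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
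- G. Ben Arous, R. Gheissari, A. Jagannath (2022). High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*.
- A. Bietti, J. Bruna, C. Sanford, M. J. Song (2022). Learning single-index models with shallow neural networks. arXiv:2210.15651.
- Y. Chen, Y. Chi, J. Fan, C. Ma (2019). Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Mathematical Programming* 176.
- Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, F. Krzakala (2024). The benefits of reusing batches for gradient descent in two-layer networks. arXiv:2402.03220.
- F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli (2026). Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- M. Krupa, P. Szmolyan (2001). Extending geometric singular perturbation theory to nonhyperbolic points. *SIAM J. Math. Anal.* 33.
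- J. D. Lee, K. Oko, T. Suzuki, D. Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- S. Wei, A. Damian, J. D. Lee (2026). Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
- L. Wu (2022). Learning a single neuron for non-monotonic activation functions. *AISTATS*. arXiv:2202.08064.

## A Proof of Lemma 1

The case $\nu=0$ follows by separating variables. For $k=2$,
$$b(s)=(b_0+\nu/\lambda^2)e^{\lambda s}-\nu s/\lambda-\nu/\lambda^2,$$
which proves the lemma with $\beta_2=1$.

Let $k\ge3$ and $\nu\ne0$. Measure $b$ in units of $Q=(|\nu|/\lambda^2)^{1/(2k-3)}$ and $s$ in units of $1/(\lambda Q^{k-2})$. The equation becomes $b'=b^{k-1}+\operatorname{sgn}(\nu)s$.

If $k$ is odd and $\nu>0$, then $b'\ge s$. Every solution thus becomes positive and then blows up. If $k$ is even, the substitution $b\mapsto-b$ reverses the sign of $\nu$. It remains to study
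$$b'=b^{k-1}-s.$$

Let $D$ be the set of initial values whose solution is at some time strictly below the curve $b=s^{1/(k-1)}$. Such a solution stays below the curve, since $b'=0$ on the curve and the curve has positive slope. The set $D$ is open, is closed downward, and contains $0$. It does not contain $2$, because $2+s$ is a subsolution. Hence $D=(-\infty,\beta_k)$ with $0<\beta_k\le2$.

The solution $\bar b$ started at $\beta_k$ is nonnegative. If $b_0>\beta_k$, then $y=b-\bar b>0$ satisfies $y'\ge y^{k-1}$. Thus $b$ blows up to $+\infty$ in finite time.

Now let $b_0<\beta_k$. For odd $k$, the solution is eventually bounded above by the curve and satisfies $b'\ge-s$, so it is global. For even $k$, it decreases from any time $s_0$ at which it is below the curve. Then $b'\le b(s_0)^{k-1}-s$, so it becomes negative. After that, $b'\le b^{k-1}$ forces blow-up to $-\infty$ in finite time.

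For $k=3$, the same inequality holds while $b\ge0$, so every solution started in $D$ becomes negative. The function $-\mathrm{Ai}'/\mathrm{Ai}$ is a positive global solution. It must therefore start at $\beta_3$. ∎

## B Proof of Lemma 6

Item 4 follows from Gaussian tail bounds and a union bound.

For $\|w\|\le1$, the truncation is active with probability at most $4e^{-L^2/2}$. By polynomial growth and Cauchy–Schwarz, it changes every expectation below by less than any power of $1/n$. We may therefore center each empirical average at its own mean.

**Item 1.** Each quantity is the supremum, over unit vectors $v$, of the absolute value of a centered average
$$
\frac1n\sum_i\psi(x_i^Tw,z_i)(x_i^Tv)^j-\mathbb E\big[\psi(x^Tw,x^Tw^*)(x^Tv)^j\big].
$$
Here $(\psi,j)$ is one of $(\ell_L,0)$, $(\partial_u\ell_L,1)$, $(\partial_u^2\ell_L,2)$ and $(z\,\partial_u^3\ell_L,2)$. In each case $|\psi|+|\partial_u\psi|\le B$ with $B=\tilde O(1)$.

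The summands have sub-exponential norm $O(B)$. For fixed $w$ and $v$, Bernstein's inequality (Vershynin, 2018, Section 2.8) bounds the centered average by $CB(\sqrt{q/n}+q/n)$, except with probability $2e^{-q}$.

Take $q=C'd\log n$ with $C'$ large. Apply a union bound over an $n^{-3}$-net of $w$ and a $1/4$-net of $v$, which together have at most $(27n^3)^d$ pairs. Passing to all unit $v$ costs a factor of at most $2$. By item 4, passing to all $w$ costs $\tilde O(n^{-3}d^{3/2})$. The total is $\tilde O(\epsilon)$.

**Item 2.** These are centered averages of independent variables with variance $O(1)$. Apply Chebyshev's inequality and note that $n^{-1/2}=\epsilon d^{-1/2}$.

**Item 3.** Put $g=\partial_u\ell_L$ and $u_i=x_i^Tw_0$. Let $X_i$ and $Y_i$ be the centered versions of $g(u_i,z_i)x_i$ and $z_i\,\partial_ug(u_i,z_i)x_i$. The subtracted means have norm $O(1)$, and the covariance matrices have operator norm $O(1)$. We must estimate $n^{-2}\sum_{i,j}Y_i^TX_j$.

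The terms with $i\ne j$ contribute a variable with mean zero and second moment at most
$$2n^{-2}\,\mathbb E(Y_1^TX_2)^2=O(d/n^2).$$
Their contribution is thus $o(\epsilon^2)$ in probability.

The diagonal terms contribute a variable with standard deviation $O(dn^{-3/2})=o(\epsilon^2)$. Since $\mathbb E(\|x\|^2-d)^2=2d$, its mean is
$$
\frac1n\Big(\mathbb E[z\,g\,\partial_ug\,\|x\|^2]+O(1)\Big)=\epsilon^2\big(\mathbb E[z\,g\,\partial_ug]+o(1)\big).
$$
As $a_0\to0$ and $L\to\infty$, the last expectation converges to its value for independent standard Gaussians $u,z$ and $g=(\sigma(u)-\sigma(z))\sigma'(u)$. In that case $\hat\sigma_1=0$ gives
$$\mathbb E_z[z\,g^2]=\sigma'(u)^2\,\mathbb E[z\sigma(z)^2].$$
Applying $\frac12\partial_u$ and averaging over $u$ yields $\mathbb E[z\,g\,\partial_ug]=\kappa$. ∎

## C Proof of Lemma 10

Define $U^{(i)}$ like $U$, but delete the $i$-th summand of $\tilde{\mathcal R}$ while keeping the factor $1/n$. Let $w_t^{(i)}$ solve $\dot w=V+U^{(i)}$ from $w_0$. Both $U^{(i)}$ and $w^{(i)}$ are independent of $x_i$. On the event of Lemma 6,
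$$\sup_w\|U-U^{(i)}\|=\tilde O(\sqrt d/n).$$
All estimates below are uniform in $i$.

**Step 1: the two trajectories stay close.** Write $\Delta=w-w^{(i)}$ and $a'=\langle w^{(i)},w^*\rangle$. Since both points are unit vectors,
$$
\langle\Delta,V(w)-V(w^{(i)})\rangle=(f'(a)-f'(a'))(a-a')-\tfrac12\big(af'(a)+a'f'(a')\big)\|\Delta\|^2. \tag{9}
$$
Set $m_t=A$ for $t\le t_1$ and $m_t=|a_t|$ for $t_1<t\le t_2$. This function is nondecreasing. As long as $\|\Delta_t\|\le\eta m_t$, expression (9) is at most $\Lambda_t\|\Delta_t\|^2$, where $\Lambda_t\ge0$ is chosen as follows.

- For $t\le t_1$, both overlaps are $O(A)$. By (2) we can take $\Lambda_t=O(A^{k-2})$, whose integral is $O(1)$.

- For $t>t_1$ with $a_t\le1-\eta$, we have $|a_t'|\le(1+\eta)|a_t|$. By (2) we can take
$$\Lambda_t=(k-1)\lambda(1+\eta)^{k-2}|a_t|^{k-2}+C|a_t|^{k-1}.$$
Lemma 9 gives $\frac{d}{dt}|a_t|\ge(1-\eta)|F(a_t)|$. On this range, $1/|F(a)|\le(1+C|a|)/(\lambda|a|^{k-1})$. By (5), the integral of $\Lambda$ over this range up to time $t$ is at most $(k-\frac34)\log(m_t/A)+O(1)$.

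- For $a_t\ge1-\eta$, both overlaps are at least $1-2\eta$. The identity $\|w-w^*\|^2=2(1-a)$ then gives $(a-a')^2\le4\eta\|\Delta\|^2$. By (5), expression (9) is nonpositive, so we take $\Lambda_t=0$.

We also have
$$
\tfrac12\tfrac{d}{dt}\|\Delta\|^2\le(\Lambda_t+\tilde O(\epsilon))\|\Delta\|^2+\tilde O(\sqrt d/n)\|\Delta\|.
$$
Since $\Delta_0=0$ and $\tilde O(\epsilon)t_*=o(1)$, Grönwall's inequality gives
$$
\|\Delta_t\|\le\tilde O\Big(\frac{\sqrt d\,T}n\Big)\Big(\frac{m_t}A\Big)^{k-3/4}\le\tilde O\big(\gamma d^{-1/2}A^{-1/4}\big)\,m_t. \tag{10}
$$
Now $\gamma d^{-1/2}A^{-1/4}\le\gamma A^{3/4}\le\theta^{3/2}$. Thus (10) strictly improves the hypothesis $\|\Delta_t\|\le\eta m_t$, and by continuity it holds on all of $[0,t_2]$.

**Step 2: the noise barely moves any pre-activation.** Let $\Pi=I-w^*w^{*T}$ and $y_t=\Pi U^{(i)}(w_t^{(i)})$. Condition on all samples except $x_i$, and put $Y=\int_0^{t_*}\|y_t\|\,dt$.

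The map $x\mapsto\int_0^{t_*}|x^Ty_t|\,dt$ is $Y$-Lipschitz and has Gaussian mean at most $Y$. By Gaussian concentration, its value at $x_i$ is at most $(1+2\sqrt{\log n})Y$, except with probability $n^{-2}$. Take a union bound over $i$ and intersect with the event of Lemma 6, on which $Y=\tilde O(\theta)$. Using (10), we obtain
$$
\int_0^{t_2}|x_i^T\Pi U(w_t)|\,dt\le\tilde O(\theta)+\tilde O(T\sqrt d)\Big(\epsilon\sup_{t\le t_2}\|\Delta_t\|+\frac{\sqrt d}n\Big)=\tilde O\big(\theta+\theta\gamma A^{-1/4}\big).
$$
This is $o(1)$, because $\theta\gamma A^{-1/4}=\gamma^{3/2}A^{1/4}\le\theta^{1/2}$.

**Step 3: conclusion.** The quantity $\pi_t=x_i^T\Pi w_t$ satisfies
$$\dot\pi_t=-a_tf'(a_t)\pi_t+x_i^T\Pi U(w_t).$$
On $[t_1,t_2]$ we have $a_tf'(a_t)\ge0$ whenever $t_2>t_1$. On $[0,t_1]$, the integral of $|a_tf'(a_t)|$ is $O(A^kT)=o(1)$. Step 2 therefore gives $|\pi_t|\le2|\pi_0|+1$ on $[0,t_2]$. By Lemma 6(4),
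$$|x_i^Tw_t|\le|z_i|+|\pi_t|=O(\sqrt{\log n})<L.\qquad∎$$
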